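# The Limits of Lifting: Minimax rates for prediction intervals that condition on a model's output

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MAPS algorithm of Salnikov, Leonte and Michalewicz builds prediction intervals by conditioning on the scalar output of a trained model, with the aim of avoiding the curse of dimensionality. We determine when this aim can be met. We assume that the predictors lie in a cube of dimension $d\ge2$, the model has bounded Hölder norm of order $k>1$, the joint law of predictor and residual is $\beta$-Hölder in the predictor, and the predictions have bounded density. For procedures that see only predictions and responses, we find the minimax exponent of the mean absolute error in prediction-conditional coverage, for all $d$, $k$ and $\beta$. If $k<d$, no such procedure is uniformly consistent, even when the predictors are uniform and the model is the true regression function. If $k>d$, a locally adaptive variant of MAPS attains the optimal exponent. For $\beta\le d-1$, this is the one-dimensional exponent exactly when $k\ge2d-1$. Our lower bounds for $k\ge d$ use regions of low predictor density. If that density is bounded below, the exponent jumps at $k=d$. The same rates hold for the calibration curve of a binary classifier.

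## 1 Introduction

Estimating the law of a response given many predictors is hard, and a trained model offers a natural one-dimensional summary of those predictors. Salnikov, Leonte and Michalewicz (2024) call the regression of the response on this summary the *lifted predictive model*. Their MAPS algorithm turns it into prediction intervals. In this work we show that the dimension of the predictors can survive lifting, because it controls the smoothness of the lifted model, and we compute its effect on the minimax rate.

### 1.1 Notation

Let $X\in\mathcal X=[0,1]^d$, $d\ge2$, have density $p$, and let $Y$ be a real response. The trained model $g:\mathcal X\to\mathbb R$ is treated as fixed. Its prediction is $T=g(X)$ and its residual is $R=Y-T$. The calibration set consists of $n\ge3$ independent copies of $(X,Y)$, and $(X_o,Y_o)$ is a further copy. We fix a miscoverage level $\alpha\in(0,1/2)$.

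The Hölder norm $\|\cdot\|_{C^s}$ is the maximum of the supremum norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of the highest ones. We write $g_\#w$ for the density of the image of $w(x)\,dx$ under $g$. Positive constants $c,C$ may change from line to line. They never depend on $n$, on $g$ or on the law of the data.

### 1.2 Motivation

Theorem 1 of Salnikov et al. (2024) gives asymptotic coverage conditional on $T$, provided that the conditional residual distribution is estimated consistently. The case for scalability is that this estimation problem has a scalar covariate. However, a univariate smoother converges at a univariate rate only if its target is smooth. Here the target is an average of $P_{R\mid X}$ over a level set of $g$, and neighbouring level sets can occupy very different parts of $\mathcal X$.

We therefore place assumptions on the model and on the law of the data, and ask what coverage they allow. The answer should be uniform over models, since a new training run produces a new $g$.

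### 1.3 Related work

Lei and Wasserman (2014) show that non-trivial distribution-free coverage given $X$ is impossible in finite samples. Gupta et al. (2020) and Deng et al. (2023) give related impossibility results for conditioning on a prediction. These arguments allow arbitrarily rough data laws. Van der Laan and Alaa (2024) and Yang et al. (2026) obtain dimension-free guarantees by conditioning on a coarsening of the prediction. We condition on the prediction itself, as MAPS does.

Under $\beta$-Hölder smoothness and a volume constraint, Ohn (2026) finds the exponent $\beta/(2\beta+d)$ for coverage given $X$. At the other end, Chen and Gao (2025) obtain the exponent $\beta/(2\beta+1)$ for an integral over a known regular hypersurface. To our knowledge, no earlier work derives minimax rates for conditioning on a model from the smoothness of that model, without a lower bound on its gradient.

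Our geometric tools are classical. The threshold $k=d$ is that of Whitney (1935) and Sard (1942), and the exponent $1-d/k$ appears in Yomdin's (1983) bound on near-critical values. Summing Cantor-type functions of single coordinates is an idea of Grinberg (1985). The upper bound uses the Yomdin–Gromov lemma in the form proved by Novikov and Zak (2023), and the bandwidth rule of Lepski et al. (1997). For the regularity of polynomial and analytic images of measures, see Kosov and Zhukova (2026) and Glazer et al. (2022).

### 1.4 Contributions

Under Assumption 1 below, we prove that the minimax coverage error of procedures that see only predictions and responses is $n^{-\rho+o(1)}$, where
$$
\rho=\min\{\rho_1,\rho_2\},\qquad 
\rho_1=\frac{\gamma}{2\gamma+1},\qquad 
\rho_2=\frac{(k-d)_+}{k-1+\max\{1,(k-d)/\beta\}},\tag{1}
$$
and $\gamma=\min\{\beta,k-1\}$. Table 1 displays the Lipschitz case.

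*Table 1: The minimax exponent for $\beta=1$.*

| Model smoothness | $k\le d$ | $d\le k\le d+1$ | $d+1\le k\le 2d-1$ | $k\ge 2d-1$ |
|---|---|---|---|---|
| $\rho$ | $0$ | $1-d/k$ | $(k-d)/(2k-d-1)$ | $1/3$ |

**Access to the model.** If $k<2d-1$, the one-dimensional exponent remains out of reach over this class for procedures that also know $g$ and see the calibration predictors.

**Predictor densities bounded below.** On this smaller class the exponent is discontinuous in $k$. For $\beta=1$ and $d\in\{2,3\}$, the minimax error stays away from zero if $k<d$ and is $n^{-1/3+o(1)}$ if $k>d$.

### 1.5 Paper outline

Section 2 defines the problem and describes the regularity of the lifted model. Section 3 gives the algorithm, and Section 4 states the minimax results. The proofs are in Appendices A and B.

## 2 Lifted prediction intervals

**Definition 1.** A *lifted procedure* returns an interval $\widehat C(t)$ for each prediction $t$, as a measurable function of $t$, the pairs $(T_i,Y_i)_{i\le n}$ and independent auxiliary randomness. An *informed procedure* may also use $X_1,\dots,X_n$ and the function $g$. With $\mathcal D$ denoting the calibration set and the auxiliary randomness, the risk is
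$$
\mathcal R(\widehat C)=\mathbb E\,\big|\mathbf{Pr}\big(Y_o\in\widehat C(T_o)\mid T_o,\mathcal D\big)-(1-\alpha)\big|.
$$

MAPS is a lifted procedure for every choice of spline, kernel and bootstrap. The risk is an average over predictions, so our lower bounds also apply to the largest absolute coverage error. If the marginal coverage equals $1-\alpha$, half of the risk is undercoverage.

For $z\in[-\infty,\infty]$, put $w_z(x)=p(x)\,\mathbf{Pr}(R\le z\mid X=x)$.

**Assumption 1.** For given $k>1$, $\beta>0$ and $M$:

- **(B1)** $\|g\|_{C^k}\le M$.
- **(B2)** The conditional laws of $R$ given $X$ have no atoms, and $\|w_z\|_{C^\beta}\le M$ for every $z$.
- **(B3)** $T$ has a density $q\le M$.

Let $\mathcal P$ be the class of pairs of a model and a data law satisfying Assumption 1. Throughout, $M\ge M_0$ for a sufficiently large $M_0=M_0(d,k,\beta)$. Condition (B3) also appears in the spline analysis of Salnikov et al. (2024). Some such normalisation is needed, since shrinking $g$ reduces its norm without changing its level sets.

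### 2.1 Regularity of the lifted predictive model

The lifted model is described by the functions
$$q_z(t)=q(t)\,\mathbf{Pr}(R\le z\mid T=t),$$
and $q_z=g_\#w_z$ almost everywhere. Fix a bounded kernel $\kappa$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. Let $\bar q_{b,z}(t)=\int\kappa(u)\,q_z(t+bu)\,du$.

**Proposition 1.** *Suppose that Assumption 1 holds with $k>d$, and let $\varepsilon>0$. For every $\ell\in(0,1]$ there is a set $E_\ell$ with $\operatorname{Leb}(E_\ell)\le C\ell^{\rho_2}$ such that, for almost every $t\in[-M,M]\setminus E_\ell$,*
$$
\sup_z|\bar q_{b,z}(t)-q_z(t)|\le C\ell^{-\varepsilon}(b/\ell)^\gamma,\qquad 0<b\le\ell.\tag{2}
$$
*If also $p\ge1/M$, one can take $\operatorname{Leb}(E_\ell)\le C\ell^{1-(d-1)/k-\varepsilon}$. Here $C$ may depend on $\varepsilon$.*

In other words, the lifted model is smooth at scale $\ell$ outside a small set of predictions. A lifted procedure does not know this set, which suggests choosing the bandwidth locally.

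## 3 The locally adaptive MAPS algorithm

Algorithm 1 retains the kernel step of MAPS and selects a bandwidth at each prediction. It omits the spline and the bootstrap, which are not needed for the optimal exponent.

**Algorithm 1.** *Require:* the pairs $(T_i,R_i)_{i\le n}$, a prediction $t$ and the level $\alpha$.

1. Let $\mathcal B$ be the set of powers of two in $[(\log n)^2/n,1]$. For $b\in\mathcal B$, put $\sigma_b=\log n/\sqrt{nb}$ and
$$\hat q_{b,z}=\frac1{nb}\sum_{i=1}^n\kappa\Big(\frac{T_i-t}{b}\Big)\mathbb I(R_i\le z).$$
2. Let $\hat b$ be the largest $b\in\mathcal B$ such that $\sup_z|\hat q_{b,z}-\hat q_{b',z}|\le4\sigma_{b'}$ for all $b'\le b$ in $\mathcal B$. Put $\hat q_z=\hat q_{\hat b,z}$.
3. Choose $z_1\le z_2$ in $\{-\infty,R_1,\dots,R_n\}$ to minimise
$$\big|\hat q_{z_1}-\tfrac\alpha2\,\hat q_\infty\big|+\big|\hat q_{z_2}-(1-\tfrac\alpha2)\,\hat q_\infty\big|.$$

*Return:* $\widehat C(t)=(t+z_1,\,t+z_2]$.

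The algorithm does not use $d$, $k$ or $M$. It needs only an upper bound on $\beta$, to fix the order of the kernel.

## 4 Minimax properties of lifted prediction intervals

**Theorem 1.** *Every lifted procedure satisfies*
$$\sup_{\mathcal P}\mathcal R(\widehat C)\ge c\,n^{-\rho}(\log n)^{-2k}.$$
*If $k<d$, then $\sup_{\mathcal P}\mathcal R(\widehat C)\ge c$ for all $n$. The latter bound holds already on a subclass where $X$ is uniform, the law of $(X,R)$ is fixed and known, and $g$ is infinitely differentiable, has no critical points and equals $\mathbb E[Y\mid X=\cdot\,]$.*

**Theorem 2.** *If $k>d$, then for every $\varepsilon>0$ Algorithm 1 satisfies*
$$\sup_{\mathcal P}\mathcal R(\widehat C)\le C_\varepsilon\, n^{-\rho+\varepsilon}.$$

The risk is at most one, so these theorems identify the exponent (1) for every $k>1$.

Theorem 1 is compatible with the asymptotic validity of MAPS for a fixed model and data law. It shows that, when $k<d$, this validity cannot be made uniform over $\mathcal P$ by any change of smoother. A more accurate model does not help, as the models in the example are exact. Their gradients are non-zero but not uniformly bounded below, and their errors are not contour-homoscedastic in the sense of Salnikov et al. (2024).

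### 4.1 Procedures with access to the model

Define the effective dimension
$$
d_*=\begin{cases}d,&k\le d,\\[2pt] 1+(2d-1-k)_+\min\{1,\beta/(k-d)\},&k>d.\end{cases}
$$

**Theorem 3.** *Every informed procedure satisfies*
$$\sup_{\mathcal P}\mathcal R(\widehat C)\ge c\,n^{-\beta/(2\beta+d_*)}(\log n)^{-2k}.$$

For every $\beta$, we have $d_*>1$ exactly when $k<2d-1$. If $k\ge d+\beta$, then $\rho=\beta/(2\beta+d_*)$, so Algorithm 1 has the optimal exponent even among informed procedures. Rearranging (1) shows that lifted procedures attain the exponent $\beta/(2\beta+1)$ if and only if
$$k\ge\max\Big\{2d-1,\ \beta+1,\ 2d-\frac d{\beta+1}\Big\}.$$
For $\beta\le d-1$, this reduces to $k\ge2d-1$.

### 4.2 Predictor densities bounded below

Assumption 2 of Salnikov et al. (2024) bounds the predictor density away from zero. Let $\mathcal P_+$ be the part of $\mathcal P$ where $p\ge1/M$.

**Theorem 4.** *If $k>d$, then for every $\varepsilon>0$ Algorithm 1 satisfies*
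$$\sup_{\mathcal P_+}\mathcal R(\widehat C)\le C_\varepsilon\, n^{-\min\{\rho_1,\ 1-(d-1)/k\}+\varepsilon},$$
*and every lifted procedure satisfies $\sup_{\mathcal P_+}\mathcal R(\widehat C)\ge c\,n^{-\rho_1}$.*

By Theorem 1, the exponent over $\mathcal P_+$ is zero for $k<d$. By Theorem 4, it is at least $\min\{\rho_1,1/d\}$ for $k>d$, so it jumps at $k=d$. The two exponents in Theorem 4 agree whenever $1-(d-1)/k\ge\rho_1$. This covers every $k>d$ if $d=2$, or if $d=3$ and $\beta\le1$.

### 4.3 Binary classification

Let $Y\in\{0,1\}$, and let $\psi(t)=\mathbf{Pr}(Y=1\mid T=t)$ be the calibration curve of the score $g$.

**Corollary 1.** *Replace (B2) by the requirement that $p$ and $p\cdot\mathbf{Pr}(Y=0\mid X=\cdot\,)$ have $C^\beta$ norm at most $M$. Then the risk bounds of Theorems 1–4 hold for estimating $\psi$ with risk $\mathbb E|\hat\psi(T_o)-\psi(T_o)|$. The upper bounds are attained by the estimator in Appendix B.4.*

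## Conclusion

Lifting gives a problem with one covariate, whose difficulty is set by the smoothness of the model relative to the number of predictors. Under Assumption 1, uniform consistency of lifted procedures is impossible for $k<d$, and the one-dimensional exponent requires $k\ge2d-1$. Our results concern coverage and make no claim about interval length. We have not determined the exponent over $\mathcal P_+$ when $k=d$, or when $k>d$ and $1-(d-1)/k<\rho_1$. We also give no matching upper bound for informed procedures when $k<d+\beta$.

## Appendix A. Proofs of the lower bounds

For $j\ge1$, define
$$
\lambda_j=\begin{cases}1,&k<d,\\ 2^{-(k-d)j}j^{-2k},&k\ge d,\end{cases}\qquad \Delta_j=2^{-dj}\lambda_j,\qquad\Delta_0=1.
$$
In both cases $2^d\le\Delta_{j-1}/\Delta_j\le C$ and $\Delta_j\le C(2^{-j}j^{-2})^k$. Fix a non-zero smooth function $\chi_0:\mathcal X\to[0,1]$ that depends only on $x_1$ and vanishes for $x_1\ge1/8$. The constants in Lemma 1 and in Step I of Lemma 2 depend only on $d,k,\beta$, and they determine $M_0$.

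### A.1 A smooth model that separates many regions

**Lemma 1.** *For each $J\ge1$ there is an infinitely differentiable $g$ without critical points such that:*

1. *$\|g\|_{C^k}\le C$.*
2. *$g_\#1\le C/\lambda_J$.*
3. *$g_\#\chi_0\le C$, and $g_\#\chi_0\ge c$ on $(-1,1)$.*
4. *There are $r\asymp2^{-J}$, $\delta\asymp\Delta_J$, a unit vector $\mathbf e$ and $2^{dJ}$ cylinders*
$$\{x^*+r(u\mathbf e+v):\ |u|<1,\ v\perp\mathbf e,\ |v|<1\}\subset\mathcal X\cap\{x_1>1/8\},$$
*on each of which $g=g(x^*)+\delta u$. Their images are disjoint subsets of $(-1,1)$.*

*Proof.* Let $\phi$ be a smooth probability density supported in $[-\frac12,\frac12]$ and equal to a positive constant on $[-\frac14,\frac14]$. Take weights $\pi_j\propto\min\{j,J+1-j\}^{-2}$ with $\sum_{j=1}^J\pi_j=\frac12$. Then $cj^{-2}\le\pi_j\le\pi_J$, $\pi_J\ge c$, and consecutive weights differ by a factor of at most four. Put
$$A_j=\Big\{\sum_{i\le j}\pm\Delta_i/2\Big\},\qquad H_j=\frac{\pi_j2^{-j}}{\Delta_j},$$
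and define a probability density on $[-1,1]$ by
$$
\nu(t)=\frac14+\sum_{j=1}^JH_j\sum_{\tau\in A_j}\phi\Big(\frac{t-\tau}{\Delta_j}\Big).
$$
Let $S$ be its quantile function. Our model is
$$g(x)=\sum_{l=1}^d2^{l-1}S(x_l).$$
It is smooth and has positive partial derivatives.

For $\tau\in A_j$, call $\tau+[-\Delta_j/2,\Delta_j/2]$ a level-$j$ interval, and call its middle half a plateau. Since $\Delta_{j-1}\ge4\Delta_j$, the two level-$j$ intervals descending from a point of $A_{j-1}$ lie in its plateau. All these intervals lie in $[-\Delta_1,\Delta_1]\subset[-\frac14,\frac14]$. In particular, $S(x)=4x-1$ for $x\le3/16$.

**Step I: Show property 1.** Suppose that $j$ is the deepest level whose intervals contain $t=S(x)$. The parent plateau, or the constant $\frac14$ if $j=1$, gives $\nu(t)\ge cH_j$. Coarser levels are constant on the interval, so $|\nu^{(i)}(t)|\le CH_j\Delta_j^{-i}$ for $i\ge1$.

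Since $S'=1/\nu(S)$, the derivative $S^{(i)}$ is a linear combination of terms $\nu^{-i}\prod_u(\nu^{(i_u)}/\nu)$ with $\sum_ui_u=i-1$. With $\mu=\pi_j2^{-j}$, it follows that
$$|S^{(i)}(x)|\le C\Delta_j\mu^{-i}\le C\mu^{k-i},\qquad1\le i\le\lceil k\rceil .$$
If no interval contains $t$, the final bound holds with $\mu=1$.

Put $m=\lceil k\rceil-1$ and $\vartheta=k-m\in(0,1]$. The derivatives of $S$ up to order $m$ are bounded. The function $\operatorname{sgn}(S^{(m)})|S^{(m)}|^{1/\vartheta}$ has derivative bounded by $C\mu^{1-\vartheta}\mu^{\vartheta-1}=C$. Hence $S^{(m)}$ is $\vartheta$-Hölder with a bounded constant.

**Step II: Show properties 2 and 3.** For uniform $X$, the variables $S(X_l)$ are independent with density $\nu$. With probability $\frac12$ such a variable has level $0$ and is uniform on $[-1,1]$. With probability $\pi_j$ it has level $j$ and equals $\sum_{i\le j}\pm\Delta_i/2+\Delta_jZ$, with independent fair signs and $Z\sim\phi$.

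Condition on the $d$ levels, and let the smallest be $j$, attained at coordinate $l$. If $j=0$, the density of $g(X)$ is at most $\frac12$. Otherwise, the first $j$ signs of all coordinates contribute a constant plus $\sum_{i\le j}n_i\Delta_i$, where the $n_i$ are independent and uniform on $\{0,\dots,2^d-1\}$. These $2^{dj}$ sums are $\Delta_j$-separated, because $(2^d-1)\Delta_i\le\Delta_{i-1}-\Delta_i$.

Adding the term $2^{l-1}\Delta_jZ$ therefore gives a density of at most $C2^{-dj}/\Delta_j\le C/\lambda_J$. The remaining terms are independent of these and cannot increase the bound. This proves property 2.

On the support of $\chi_0$ we have $S(x_1)=4x_1-1\in[-1,-\frac12]$, which gives the upper bound in property 3. With probability $2^{1-d}$ the other coordinates all have level $0$, and their contribution to $g$ then has density $2^{-d}$ on $(-2,2)$. This gives the lower bound.

**Step III: Show property 4.** On every level-$J$ plateau, $\nu$ equals $H=\frac14+\phi(0)\sum_jH_j$. Since $H_j\le2^{j-J}H_J$, we have $H\asymp H_J\asymp2^{-J}/\Delta_J$. Products of preimages of these plateaus form $2^{dJ}$ cubes of side $H\Delta_J/2$. On each cube $\nabla g=(2^{l-1}/H)_{l\le d}$ and $|g|\le(2^d-1)\Delta_1<1$. By Step II, the values of $g$ at the centres are $\Delta_J$-separated. Take $\mathbf e$ along $\nabla g$, $r=2^{-d-2}H\Delta_J$ and $\delta=r|\nabla g|\le\Delta_J/4$. ∎

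### A.2 Reduction to testing

**Lemma 2.** *Let $J,N\ge1$ be integers and let $a\in(0,1]$ satisfy $na^2\Delta_J\le N$. Then $\sup_{\mathcal P}\mathcal R(\widehat C)\ge ca\lambda_J$*

- *(a) for every informed procedure, if $a\lambda_J\le(2^JN)^{-\beta}$;*
- *(b) for every lifted procedure, if $a\le N^{1-k}$.*

*Proof.* **Step I: Construct a hypercube in $\mathcal P$.** Take $g$ from Lemma 1. Introduce a label $L\in\{0,1\}$, and give $(X,L)$ the joint density
$$p_0=\lambda_J(1-\chi_0),\qquad p_1=c_1\chi_0,$$
where $c_1\in[1,1/\!\int\chi_0]$ makes the total mass one. Given $(X,L)$, let $R\sim\mathcal N(0,(1+L)^2)$. The response is the model's prediction plus $R$. If $k<d$, then $p_0+p_1=1$.

Cut each cylinder into $N$ slabs $|u-u_i|<1/N$. The model maps the $2^{dJ}N$ slabs onto disjoint intervals $I_i$ of length $2\delta/N$. Each slab contributes a constant density of order $\lambda_Jr^d/\delta\asymp1$ to $g_\#p_0$ on its interval.

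Fix a non-zero smooth $\chi(u,v)\ge0$, compactly supported in $\{|u|<1,|v|<1\}$, with $|\partial_u\chi|\le\frac12$. On slab $i$, let $\chi_i$ and $\chi_i'$ be $\chi$ and $\partial_u\chi$ evaluated at $(N(u-u_i),v)$, and set them to zero elsewhere. For a binary vector $\omega$, make one of two replacements:
$$
\text{(a)}\quad p_0\ \mapsto\ p_0+a\lambda_J\sum_i\omega_i\chi_i',\qquad\qquad
\text{(b)}\quad g\ \mapsto\ g+\frac{a\delta}N\sum_i\omega_i\chi_i .
$$
The first perturbation has $C^\beta$ norm at most $Ca\lambda_J(N/r)^\beta\le C$. The second has $C^k$ norm at most $Ca\delta r^{-k}N^{k-1}\le C$. Each $w_z$ is a combination of $p_0$ and $p_1$ with coefficients in $[0,1]$, so (B1) and (B2) hold.

In case (b), each segment of a slab parallel to $\mathbf e$ is still mapped increasingly onto $I_i$, with its slope multiplied by $1+a\omega_i\chi_i'$. In particular, no critical points appear.

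Let $q^0_\omega$ and $q^1$ be the images of the two label densities. The second does not depend on $\omega$. In both cases, changing $\omega_i$ from $0$ to $1$ adds to $q^0_\omega$ a function $\xi_i$ supported in $I_i$, with $\int\xi_i=0$ and $|\xi_i|\le Ca$. By Lemma 1, $q^0_\omega$ and $q^1$ are at most $C$, so (B3) holds. Both are at least $c$ on every $I_i$.

A direct computation in case (b), or an integration by parts in case (a), gives
$$\Big|\int t\,\xi_i(t)\,dt\Big|=a\lambda_J\delta r^dN^{-2}\int\chi\ \asymp\ a(\delta/N)^2 .$$
Since $\xi_i$ has integral zero and $I_i$ has length $2\delta/N$, we obtain $\|\xi_i\|_1\ge ca\delta/N$.

**Step II: Show that no interval suits two neighbouring hypotheses.** For $L=0,1$, let $e_L(t)$ be the $\mathcal N(t,(1+L)^2)$ probability of $\widehat C(t)$, minus $1-\alpha$. The risk under $\omega$ is $\mathbb E_\omega\int|D_\omega|\,dt$, where $D_\omega=q^0_\omega e_0+q^1e_1$.

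If $e_0(t)=0$, then $t$ is interior to $\widehat C(t)$, because $\alpha<\frac12$, and one endpoint is finite. Hence $e_1(t)<0$. By continuity in the endpoints and compactness of the extended real line, $|e_0|+|e_1|\ge c$ for all intervals.

Let $\omega,\omega'$ differ only at coordinate $i$. On $I_i$ we have
$$|\xi_ie_0|\le|D_\omega|+|D_{\omega'}|,\qquad c|e_1|\le|D_\omega|+C|e_0|.$$
Multiplying the second inequality by $|\xi_i|\le C$ and combining the two gives
$$|D_\omega|+|D_{\omega'}|\ge c|\xi_i|\quad\text{on }I_i.\tag{3}$$

**Step III: Apply Assouad's argument.** The $\chi^2$-divergence between neighbouring laws of $(T,L)$ is $\int\xi_i^2/q^0_\omega\le Ca^2\delta/N\le C/n$. The pair $(T,Y)$ is generated from $(T,L)$ by a Markov kernel that does not depend on $\omega$. In case (a) the model is the same for all $\omega$, and the divergence between neighbouring laws of $(X,L)$ is at most $Ca^2\lambda_Jr^d/N\le C/n$.

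In each case, the laws of the data available to the procedure have Kullback–Leibler divergence at most $C$. Their overlap $\int\min(dP_\omega,dP_{\omega'})$ is thus at least $\frac12e^{-C}$ (Tsybakov, 2009, Section 2.4). Average the risk over $\omega$, pair the neighbours in each coordinate and use (3). The average is at least
$$c\sum_i\|\xi_i\|_1\ge c\,2^{dJ}a\delta\ge ca\lambda_J.\qquad∎$$

### A.3 Proofs of Theorems 1 and 3

We apply Lemma 2 with four choices of parameters.

**(i)** Take $J=1$, $N=\lceil n^{1/(2s+1)}\rceil$ and $a=(2N)^{-s}$. Use (a) with $s=\beta$, or (b) with $s=k-1$. This gives $cn^{-\beta/(2\beta+1)}$ for informed procedures and $cn^{-\rho_1}$ for lifted ones. Here $p\ge\lambda_1/2$, so this also proves the lower bound in Theorem 4.

**(ii)** Take $a=N=1$ and the least $J$ with $2^{J\max\{k,d\}}\ge n$, and use (b). For $k<d$, the bound is a constant, and the hypotheses have the properties listed in Theorem 1. For $k\ge d$, it is at least $cn^{-(k-d)/k}(\log n)^{-2k}$.

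**(iii)** If $k-d\ge\beta$, take the least $J$ with $2^{J(k-1+(k-d)/\beta)}\ge2n$. Take $a=1$ and $N=\lfloor2^{J((k-d)/\beta-1)}\rfloor$. Then (a) gives $cn^{-\rho_2}(\log n)^{-2k}$.

**(iv)** If $k-d<\beta$, take the least $J$ with $2^{J(2\beta+d-(k-d)_+)}\ge n$. Take $N=1$ and $a=2^{-J(\beta-(k-d)_+)}$. Then (a) gives $cn^{-\beta/(2\beta+d-(k-d)_+)}(\log n)^{-2k}$.

Theorem 1 follows from (i)–(iii). Theorem 3 follows from (i) if $k\ge2d-1$. Otherwise it follows from (iii) or (iv), whose exponent is then $\beta/(2\beta+d_*)$. ∎

## Appendix B. Proofs of the upper bounds

Throughout, $k>d$ and $m=\lceil k\rceil-1$. Constants may depend on $\varepsilon$.

### B.1 Preliminary results

The complexity of a semialgebraic set is a bound on the number and degrees of the polynomials describing it. The complexity of a map is that of its graph. We use the semialgebraic case of Novikov and Zak (2023, Theorem 1.19), applied to a cylindrical decomposition compatible with the set.

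**Theorem (Novikov and Zak).** *Let $K\ge1$ be an integer and let $\Gamma\subset(0,1)^{d+1}$ be semialgebraic. Then $\Gamma$ is the disjoint union of the images of at most $C$ maps $\varphi$ with the following properties.*

- *The domain is a product of $d+1$ factors, each equal to $\{0\}$ or $(0,1)$.*
- *The component $\varphi_i$ depends only on the first $i$ variables and is strictly increasing in the $i$th.*
- *The map is semialgebraic of complexity at most $C$, and has continuous derivatives up to order $K$, bounded by $C$.*

*The constant $C$ depends only on $d$, $K$ and the complexity of $\Gamma$.*

**Lemma 3.** *For every polynomial $P$ of degree at most $m$ there is a set $V$ of at most $C$ real numbers with the following property. If $\operatorname{dist}(t,V)\ge3$, then $\{y\in(0,1)^d:|P(y)-t|<2\}$ is, up to a null set, the disjoint union of the images of at most $C$ injective maps*
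$$\Phi:(-2,2)\times(0,1)^{d-1}\to(0,1)^d,\qquad P(\Phi(u,v))=t+u,$$
*whose derivatives up to order $K$ are continuous and bounded by $C$. Here $C=C(d,m,K)$.*

*Proof.* Let $\iota$ be an increasing affine map sending $P([0,1]^d)$ into $(0,1)$. Apply the theorem to $\Gamma=\{(\iota(P(y)),y):y\in(0,1)^d\}$. Discard the maps whose domain has dimension less than $d$, since their images project to null sets of points $y$. If the first factor of a domain is $\{0\}$, then $P$ is constant on the projected image, and we put that constant in $V$.

For each remaining map, $\iota^{-1}\circ\varphi_1$ is an increasing bijection from $(0,1)$ onto an interval $I$. Its inverse $\zeta$ is semialgebraic of bounded complexity. Add to $V$ the endpoints of $I$, together with boundedly many points between which $\zeta$ is smooth and each of $\zeta',\dots,\zeta^{(K+1)}$ has constant sign.

Between these points, $|\zeta^{(i)}|$ is monotone for $1\le i\le K$. Integrate $\zeta^{(i)}$ over a length $1/K$ in the direction in which its modulus increases. Starting from $|\zeta|\le1$, induction gives $|\zeta^{(i)}|\le(2K)^i$ at distance more than $i/K$ from $V$.

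If $\operatorname{dist}(t,V)\ge3$, the interval $(t-2,t+2)$ is either disjoint from $I$ or contained in it. In the latter case, let $\Phi(u,v)$ be the $y$-part of $\varphi(\zeta(t+u),v)$, with the factor $\{0\}$ omitted from the domain. ∎

### B.2 Proof of Proposition 1

Let $1/r$ be an integer. For $x_Q\in r\mathbb Z^d\cap\mathcal X$, define the box $Q=(x_Q+(-r,r)^d)\cap(0,1)^d$. Every point lies in at most $2^d$ boxes. Take a smooth partition of unity $\theta_Q(x)=\theta((x-x_Q)/r)$, with $\theta\ge0$ supported in $[-\frac34,\frac34]^d$.

Put $h=Ar^k$, where $A\ge1$ is a constant chosen below. We may assume that $r$ is small, and in particular that $h\le1$, because for $\ell\ge c$ we can take $E_\ell=[-M,M]$. Fix $z$, and write $w=w_z$ and $q_Q=g_\#(\theta_Qw)$.

**Step I: Bound the contribution of one box.** We show that there is a set $V_Q$ of at most $C$ numbers, independent of $z$, such that $\operatorname{dist}(t,V_Q)\ge3h$ implies
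$$
\|q_Q(t+h\,\cdot)\|_{C^\gamma[-1,1]}\le Ch^{-1-\varepsilon}\int_{Q\cap\{|g-t|\le3h\}}(p+r^\gamma)\,dx+Cr^d.\tag{4}
$$

Identify $Q$ affinely with $(0,1)^d$. In these coordinates, Taylor's theorem gives
$$g/h=P+\tilde g,\quad\|\tilde g\|_{C^k}\le C/A,\qquad\quad w=W+\tilde w,\quad\|\tilde w\|_{C^\gamma}\le Cr^\gamma.$$
Here $P$ is a polynomial of degree at most $m$, and $W$ is a polynomial of degree less than $\gamma$ with bounded coefficients. Note that $|W|\le p+Cr^\gamma$.

Let $j=\lceil\gamma\rceil$ and fix an integer $K\ge k+(j+1)(1+1/\varepsilon)$. Apply Lemma 3 to $P$ at the value $t/h$, and set $V_Q=hV$. Choose $A$ so large that $|\tilde g|\le\frac12$ and $\|\tilde g\circ\Phi\|_{C^k}\le\frac12$ for every chart $\Phi$. The charts then cover almost all of $Q\cap\{|g-t|\le h\}$, and their images lie in $\{|g-t|\le3h\}$.

In a chart, $(g-t)/h=u+\tilde g(\Phi(u,v))$. For each $v$, this function of $u$ has an inverse $U_v$ on $[-1,1]$ with bounded $C^k$ norm. Since $\Phi$ is injective on a connected open set, its Jacobian does not take both signs. Thus $F=(\theta_Q\circ\Phi)\,|\det D\Phi|$ has bounded derivatives up to order $K-1$. With $\Omega=(w\circ\Phi)F$, a change of variables gives
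$$
q_Q(t+hs)=\frac{\operatorname{Leb}(Q)}h\sum_\Phi\int\Omega(U_v(s),v)\,U_v'(s)\,dv,\qquad|s|\le1.\tag{5}
$$
As $\gamma\le k-1$, the $C^\gamma$ norm of the integrand is at most $C\|\Omega(\cdot,v)\|_{C^\gamma}$.

Suppose that a function $f$ on $(-2,2)$ has $|f^{(K-1)}|\le C$. Taylor approximation on intervals of length $\mu\le1$, and the equivalence of norms on polynomials, give
$$\max_{i\le j}\|f^{(i)}\|_\infty\le C\big(\mu^{-j-1}\|f\|_1+\mu^{K-1-j}\big).$$
Taking $\mu=h^{\varepsilon/(j+1)}$ yields $\|f\|_{C^\gamma}\le Ch^{-\varepsilon}\|f\|_1+Ch$. We apply this to $F$ and to $(W\circ\Phi)F$, as functions of $u$, and obtain
$$
\|\Omega(\cdot,v)\|_{C^\gamma}\le\|(W\circ\Phi)F\|_{C^\gamma}+Cr^\gamma\|F\|_{C^\gamma}\le Ch^{-\varepsilon}\int(p\circ\Phi+r^\gamma)F\,du+Ch .
$$
Substituting into (5) and changing variables back proves (4).

**Step II: Show the first assertion.** Let $\Lambda(t)=h^{-1}\operatorname{Leb}\{x:|g(x)-t|\le3h\}$, so that $\int\Lambda=6$. Sum (4) over the boxes and use (B3). If $t$ is at distance at least $3h$ from every $V_Q$, then
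$$
\|q_z(t+h\,\cdot)\|_{C^\gamma[-1,1]}\le Ch^{-\varepsilon}\big(1+r^\gamma\Lambda(t)\big).\tag{6}
$$
Exclude the points within $3h$ of some $V_Q$, and those with $\Lambda(t)>r^{d-k}$. There are at most $Cr^{-d}$ boxes, so by Markov's inequality the excluded set has measure at most $Cr^{k-d}$.

Put $\ell_r=r^{k-1+\max\{1,(k-d)/\gamma\}}\le h$. At the remaining points, (6) and the moment conditions on $\kappa$ bound the bias at any $b\le h$ by
$$Ch^{-\varepsilon}(1+r^{\gamma+d-k})(b/h)^\gamma\le C\ell_r^{-\varepsilon}(b/\ell_r)^\gamma.$$
If $\gamma<\beta$, then $\gamma=k-1>k-d$. Hence $\max\{1,(k-d)/\gamma\}=\max\{1,(k-d)/\beta\}$ in all cases, and $r^{k-d}=\ell_r^{\rho_2}$. Given $\ell$, choose $r$ with $\ell\le\ell_r\le C\ell$.

This proves the bias bound for rational and infinite $z$ at every remaining $t$ that is a Lebesgue point of all the corresponding $q_z$. Right-continuity extends it to all $z$, which gives (2).

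**Step III: Show that few boxes are degenerate when $p\ge1/M$.** Now $\operatorname{Leb}\{g\in I\}\le M^2\operatorname{Leb}(I)$ for every interval $I$, so $\Lambda\le6M^2$. Use the maximum norm on gradients and put $G_Q=\sup_Q|\nabla g|$. Taking $I=g(Q)$ gives
$$G_Q\ge cr^{d-1}.\tag{7}$$
Call $Q$ *monotone* if $\inf_Q|\partial_ig|\ge G_Q/2$ for some $i$. Sub-boxes of a monotone box are monotone.

Fix an integer $N\ge2$. We claim that, for $r\le r_0(N)$, a box at scale $r$ contains at most $C_1N^{d-1}$ non-monotone boxes at scale $r/N$, with $C_1$ independent of $N$.

To see this, use the coordinates $y=(x-x_Q)/r$ and divide $g$ by $rG_Q$. By (7), the gradient of the result is within $Cr^{k-d}$ of $\nabla P$, for a polynomial $P$ of degree at most $m$. For small $r$, we also have $\sup|\nabla P|\ge\frac12$ on the box.

For any polynomial $f$ of degree at most $m$, the set $\{|\partial_if|>\Theta|f|\}$ has measure at most $C/\Theta$ in $(-1,1)^d$. Indeed, on each line in direction $i$ it lies within $m/\Theta$ of one of at most $m$ complex roots. Let $\mathcal E$ be the union of these sets over all $i$ and all partial derivatives $f$ of $P$ of positive order, with $\Theta=c_2N$. Then $\operatorname{Leb}(\mathcal E)\le C/(c_2N)$.

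At a point $y\notin\mathcal E$, every derivative of $P$ of order $i\ge1$ has modulus at most $\Theta^{i-1}|\nabla P(y)|$. For small enough $c_2=c_2(d)$, Taylor's formula shows that $\nabla P$ stays within $|\nabla P(y)|/8$ of $\nabla P(y)$ on any sub-box containing $y$. It also gives $\frac12\le CN^m|\nabla P(y)|$. For $r\le r_0(N)$, the error $Cr^{k-d}$ is therefore at most $|\nabla P(y)|/8$, and that sub-box is monotone.

The non-monotone sub-boxes thus lie in $\mathcal E$, and comparing volumes proves the claim. Every box at scale $r/N$ lies in a box at scale $r$. Choosing $N$ with $N^\varepsilon\ge C_1$ and iterating, we find at most $Cr^{-(d-1)-\varepsilon}$ non-monotone boxes whenever $1/r$ is a power of $N$.

**Step IV: Show the second assertion.** Suppose that $Q$ is monotone, say with $i=1$, and that $x_Q$ is not on the boundary of $\mathcal X$. We show that (4) holds with $V_Q=\varnothing$.

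Put $f(y)=(g(x_Q+ry)-t)/h$ on $(-1,1)^d$, and $\eta=rG_Q/h$. By (7), $\eta\ge32$ for small $r$. We have $\eta/2\le|\partial_1f|\le\eta$. Taylor approximation and the equivalence of norms on polynomials give $\|\nabla f\|_{C^{k-1}}\le C\eta$.

Consider a line in direction $1$ that meets the support of $\theta$ at a point with $|f|\le1$. On this line $f$ takes every value in $[-1,1]$, and its inverse $U$ on that interval satisfies $\|U'\|_{C^{k-1}}\le C/\eta$. The line's contribution to the analogue of (5) therefore has $C^\gamma$ norm at most $C/\eta$. The segment where $|f|\le1$ has length at least $2/\eta$. Other lines contribute nothing, so integrating over lines gives
$$\|q_Q(t+h\,\cdot)\|_{C^\gamma[-1,1]}\le Ch^{-1}\operatorname{Leb}(Q\cap\{|g-t|\le h\}).$$
Since $p\ge1/M$, this implies (4).

Only the non-monotone boxes and the at most $Cr^{-(d-1)}$ boundary boxes now need a set $V_Q$. Hence (6) holds, with $\Lambda\le6M^2$, outside a set of measure at most $Cr^{k-d+1-\varepsilon}$. Conclude as in Step II, with $\ell_r=r^k$ and $1/r$ a power of $N$. ∎

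### B.3 Proofs of Theorems 2 and 4

We may assume that $n$ is large. Fix $t\in[-M,M]$ and let
$$D(t)=|q_{z_2}(t)-q_{z_1}(t)-(1-\alpha)q(t)|\le M,$$
where $z_1,z_2$ come from Algorithm 1. Then $\mathcal R(\widehat C)=\int_{-M}^M\mathbb E\,D(t)\,dt$.

**Step I: Control the stochastic error.** We claim that, with probability at least $1-C/n$,
$$\sup_z|\hat q_{b,z}-\bar q_{b,z}(t)|\le\sigma_b\quad\text{for all }b\in\mathcal B.\tag{8}$$
Treat the positive and negative parts of $\kappa$ separately. For each part, the estimator and its mean are monotone in $z$, and the mean is continuous and bounded. Choose at most $Cn$ values of $z$, including $\pm\infty$, between which the mean increases by at most $1/n\le\sigma_b/4$.

Each estimator is an average of independent terms bounded by $C/b$, with variance at most $C/b$ by (B3). Since $\sigma_b\le1$, Bernstein's inequality bounds the probability of a deviation $\sigma_b/4$ by $2\exp(-c\log^2n)$. A union bound and monotonicity give (8).

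**Step II: Bound the error at one prediction.** Suppose that $b_*\in\mathcal B$ and that the bias is at most $\sigma_b$ for all $b\le b_*$. On the event (8), $b_*$ passes the test in Algorithm 1. Hence $\hat b\ge b_*$, and
$$e:=\sup_z|\hat q_z-q_z(t)|\le6\sigma_{b_*}.$$

For almost every $t$ with $q(t)>0$, the law of $R$ given $T=t$ has no atoms. At its $\alpha/2$ and $1-\alpha/2$ quantiles, the criterion in the algorithm is at most $4e$. Rounding them down to the candidate set does not change the criterion. Replacing $\hat q$ by $q$ at the minimiser costs at most another $4e$. Thus $D(t)\le8e\le48\sigma_{b_*}$.

Now let $\ell\in[1/n,1]$ and $t\notin E_\ell$. Define $b_0$ by equating the right side of (2), with $C\ge1$, to $\sigma_{b_0}$. Solving gives
$$\sigma_{b_0}\le Cn^{2\varepsilon}(n\ell)^{-\rho_1}.$$
If $\sigma_{b_0}\le\frac12$, then $4(\log n)^2/n\le b_0\le\ell$, and we can take $b_*\in\mathcal B\cap(b_0/2,b_0]$. Otherwise $D(t)\le2M\sigma_{b_0}$. In both cases,
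$$\mathbb E\,D(t)\le Cn^{2\varepsilon}(n\ell)^{-\rho_1}.$$

**Step III: Integrate over predictions.** Assign each $t$ to the largest power of two $\ell\in[1/n,1]$ with $t\notin E_\ell$. The points assigned to $\ell<1$ lie in $E_{2\ell}$, so the points assigned to any $\ell$ have measure at most $C\ell^{\rho_2}$. The unassigned points have measure at most $Cn^{-\rho_2}$. Since $\ell^{\rho_2}(n\ell)^{-\rho_1}\le n^{-\rho}$, we get
$$
\mathcal R(\widehat C)\le Cn^{2\varepsilon}\sum_\ell\ell^{\rho_2}(n\ell)^{-\rho_1}+Cn^{-\rho_2}\le Cn^{-\rho+3\varepsilon}.
$$
As $\varepsilon$ is arbitrary, this proves Theorem 2. Replacing $\rho_2$ by $1-(d-1)/k-\varepsilon$ proves the upper bound in Theorem 4. ∎

### B.4 Proof of Corollary 1

For the lower bounds, take $Y=L$ in Lemma 2. The risk is $\mathbb E_\omega\int|q^0_\omega e_0+q^1e_1|\,dt$ with $e_0=\hat\psi$ and $e_1=\hat\psi-1$. Since $|e_0|+|e_1|\ge1$, the rest of Appendix A applies unchanged.

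For the upper bounds, run the first two steps of Algorithm 1 with $Y_i$ in place of $R_i$ and with $z\in\{0,\infty\}$. Let $\hat\psi(t)$ minimise $|\hat q_0-(1-u)\hat q_\infty|$ over $u\in[0,1]$. Then $q(t)|\hat\psi(t)-\psi(t)|\le4e$, with $e$ as in Appendix B.3. The proof of Proposition 1 uses only that $0\le w_z\le p$ and $\|w_z\|_{C^\beta}\le M$, and (8) now involves just two values of $z$. The remaining steps are the same. ∎
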